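\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\C}{\mathbb C}
\newcommand{\Mn}{\mathcal M_n(\mathbb C)}
\newcommand{\M}{\mathcal M}
\newcommand{\tM}{\tilde{\mathcal M}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\RED}{\mathcal{RED}}
\newcommand{\SEP}{\mathcal{SEP}}

\title[The structure of free positive maps]{The structure of free positive maps, with applications to entanglement detection}
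\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Collins, Hayden and Nechita associate to a compactly supported probability measure $\mu$ a linear map $\Phi_\mu$ from the $n\times n$ matrices to a von Neumann algebra $\mathcal M$. They show that it is $k$-positive exactly when $\mu^{\boxplus n/k}$ is supported in $[0,\infty)$. We prove that, under the same condition, $\Phi_\mu$ is a non-negative multiple of a copy of the $k$-reduction map plus a completely positive map, both taking values in a larger algebra. This answers their question on freely detectable states: for all parameters, the states missed by every $k$-positive $\Phi_\mu$ are those satisfying the $k$-reduction criterion.

Inside $\mathcal M$ the picture is different. Suppose that $\mu$ has no atoms, satisfies an explicit regularity condition at its left edge, and lies at the threshold of $k$-positivity. If $k(n-k)\geq4$, then no non-zero completely positive map into $\mathcal M$ can be subtracted from $\Phi_\mu$ without destroying $k$-positivity.

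For $k=1$ and $n\geq 5$, we deduce that the random maps attached to small positive shifts of such a measure are almost surely positive and indecomposable in large output dimension. For Gaussian maps, the previous range was $n\geq17$.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A linear map that is $k$-positive but not completely positive provides a test for entanglement: if it sends a bipartite state to a non-positive operator when applied to one of the two parties, then the state has Schmidt number larger than $k$. Knowing that a map is $k$-positive tells us that the test is sound. It says little about how strong the test is, or whether it can be improved. This article addresses these two points for the maps that Collins, Hayden and Nechita \cite{chn} obtained from free probability.

To be precise, fix $n\geq2$ and let $X$ be a self-adjoint element with compactly supported distribution $\mu$, free from a copy of $\Mn$. The formula $\Phi_\mu(E_{ij})=E_{1i}XE_{j1}$ defines a map from $\Mn$ to a corner $\M$ of the free product. The main theorem of \cite{chn} says that $\Phi_\mu$ is $k$-positive if and only if $\supp(\mu^{\boxplus n/k})\subseteq[0,\infty)$. Question 3.10 of that paper asks for a description of the set $K^{free}_{n,k,m}$ of states on $\C^n\otimes\C^m$ missed by all these $k$-positive maps. It also asks when this set consists only of states of Schmidt number at most $k$.

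Two partial answers are available, both for $k=1$. The reduction criterion of \cite{cag,hho} is a limit of free tests \cite[Theorem 3.8]{chn}. In the other direction, Lee \cite{lee} recently proved that a positive $\Phi_\mu$ is no stronger than the reduction criterion when $\mu$ is freely infinitely divisible. That proof uses a Fock space model built from the free L\'evy measure.

Our first result covers all $\mu$ and all $k$. Write $R_k(Z)=k\Tr(Z)I_n-Z$ for the $k$-reduction map. The following statement combines Theorems \ref{thm:decomposition} and \ref{thm:free-states} with Proposition \ref{prop:classification}.

\begin{theorem}\label{thm:intro1}
Let $\mu$ be a compactly supported probability measure on $\mathbb R$ and $1\leq k\leq n$. Then $\supp(\mu^{\boxplus n/k})\subseteq[0,\infty)$ if and only if, in a suitable faithful representation $\M\subseteq\mathcal B(\mathcal K)$,
$$\Phi_\mu=c\,\pi\circ R_k+\Theta,$$
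where $c\geq0$, $\pi:\Mn\to\mathcal B(\mathcal K)$ is a unital $*$-homomorphism and $\Theta:\Mn\to\mathcal B(\mathcal K)$ is completely positive. For every $m$, the set $K^{free}_{n,k,m}$ consists of the states $\rho$ with $[R_k\otimes\id_m](\rho)\geq0$. It equals the set of states of Schmidt number at most $k$ if and only if $k\geq\min(n,m)$, or $k=1$, $n=2$ and $m\leq3$.
\end{theorem}

In particular, every positive $\Phi_\mu$ is decomposable as a map into $\mathcal B(\mathcal K)$, and it detects no finite dimensional PPT state. Yet \cite[Section 5]{chn} shows that Gaussian approximations of these maps do detect PPT states when $n>16$. There is no conflict, because decompositions of the approximations would produce a decomposition with values in $\M$ itself. Haagerup \cite{haa85} found a similar dependence on the target algebra for completely bounded maps.

Our second result concerns decompositions inside $\M$. It collects Theorems \ref{thm:optimal}, \ref{thm:indecomposable} and \ref{thm:random}, where a weaker condition on the left edge is used.

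\begin{theorem}\label{thm:intro2}
Let $\mu$ be a compactly supported probability measure without atoms, with $\int(t-a)^{-2}d\mu(t)=\infty$ for $a=\min\supp(\mu)$. Assume that $k(n-k)\geq4$ and that $\mu$ has been translated so that $\min\supp(\mu^{\boxplus n/k})=0$.
\begin{enumerate}
\item If $\Theta:\Mn\to\M$ is completely positive and $\Phi_\mu-\Theta$ is $k$-positive, then $\Theta=0$.
\item If $k=1$, so that $n\geq5$, then $\Phi_\mu$ is indecomposable as a map into $\M$.
\item If $k=1$ and $\varepsilon>0$ is small enough, the random maps $\Mn\to\M_d(\C)$ attached to the shift of $\mu$ by $\varepsilon$ are positive and indecomposable, almost surely for all large $d$.
\end{enumerate}
\end{theorem}

Earlier proofs of indecomposability for these models test the map on an explicit correlated state. This is done in \cite{chn} for the GUE, and by Nechita \cite{nec} for unitarily invariant ensembles satisfying certain numerical inequalities. Our argument is instead a dimension count, and for the Gaussian maps of \cite{chn} it lowers the range $n\geq17$ to $n\geq5$. It does not produce an explicit detected state or an explicit range of $\varepsilon$.

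The plan of the paper is the following. Section \ref{sec:positive} collects the facts on positive maps that we use. Section \ref{sec:decomposition} proves Theorem \ref{thm:intro1}. Section \ref{sec:threshold} studies free maps at the threshold of $k$-positivity, and Section \ref{sec:random} transfers the conclusions to random matrices.

\section{Positive maps and reduction criteria: notation and facts}
\label{sec:positive}

We write $E_{ij}$ for the matrix units of $\Mn$, $\tr=n^{-1}\Tr$ for the normalized trace and $\top$ for the transposition. The set of orthogonal projections of rank $k$ in $\Mn$ is denoted by $\Gr_k$. The Choi matrix of a linear map $\Phi$ from $\Mn$ to a $C^*$-algebra $\mathcal A$ is
$$C_\Phi=\sum_{i,j=1}^nE_{ij}\otimes\Phi(E_{ij}).$$

\begin{proposition}[{\cite{cho}, \cite[Proposition 2.1]{chn}}]\label{prop:choi}
The map $\Phi$ is completely positive if and only if $C_\Phi\geq0$. For $1\leq k\leq n$, it is $k$-positive if and only if $(q\otimes1)C_\Phi(q\otimes1)\geq0$ for all $q\in\Gr_k$.
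\end{proposition}

We call $\Phi$ \emph{decomposable in $\mathcal A$} if $\Phi=\Theta_1+\Theta_2\circ\top$ with $\Theta_1,\Theta_2:\Mn\to\mathcal A$ completely positive. Equivalently, $C_\Phi=P+Q^\Gamma$ with $P,Q\geq0$ in $\Mn\otimes\mathcal A$, where $\Gamma=\top\otimes\id$.

Let $\mathcal D_{nm}$ be the set of states on $\C^n\otimes\C^m$, and let $\Tr_n$ be the partial trace over the first factor. A state is PPT if $\rho^\Gamma\geq0$. The set $\SEP^{(k)}_{n,m}$ of states of Schmidt number at most $k$ is the convex hull of the pure states of Schmidt rank at most $k$. For real $t$ put $R_t(Z)=t\Tr(Z)I_n-Z$, and define
$$\RED^{(k)}_{n,m}=\{\rho\in\mathcal D_{nm}:[R_k\otimes\id_m](\rho)\geq0\}=\{\rho\in\mathcal D_{nm}:\rho\leq k\,I_n\otimes\Tr_n\rho\}.$$
The map $R_k$ is $k$-positive, so $\SEP^{(k)}_{n,m}\subseteq\RED^{(k)}_{n,m}$ \cite{tho}. The map $R_1\circ\top$ is completely positive, so PPT states belong to $\RED^{(1)}_{n,m}$ \cite{cag,hho}.

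\section{A decomposition via free probability}
\label{sec:decomposition}

We first describe a projection on the Hilbert space of the free product, on which both of our main results rest. We then prove the decomposition theorem, work out two examples, and determine $K^{free}_{n,k,m}$.

\subsection{The free product and a projection}
We refer to \cite{vdn,nsp} for background. Let
$$(\tM,\varphi)=(\Mn,\tr)*(L^\infty(\mu),\mathbb E)$$
be the tracial von Neumann free product, and let $X\in L^\infty(\mu)$ be the identity function. The corner $\M=E_{11}\tM E_{11}$, with trace $\tau=n\varphi$, is generated by the elements $X_{ij}=E_{1i}XE_{j1}=\Phi_\mu(E_{ij})$. We identify $\tM$ with $\Mn\otimes\M$, so that the Choi matrix of $\Phi_\mu$ is $X$.

For $q\in\Gr_k$ we put $H_q=qXq$, viewed in the corner $q\tM q$. By the Nica--Speicher compression theorem (see \cite[Lemma 3.1]{chn}), $\frac nkH_q$ has distribution $\mu^{\boxplus n/k}$ for the normalized trace of that corner.

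A \emph{reduced word} is a non-empty product of centered elements taken alternately from $\Mn$ and $L^\infty(\mu)$. Reduced words are centered. Two of them are orthogonal in $L^2(\tM)$ unless they have the same length and start in the same algebra, in which case their inner product is the product of the inner products of their letters. Let $\mathcal H_M$ and $\mathcal H_X$ be the closed spans of the reduced words starting in $\Mn$ and in $L^\infty(\mu)$, respectively. Then $L^2(\tM)=\C1\oplus\mathcal H_M\oplus\mathcal H_X$, and multiplication gives unitary identifications
\begin{equation}\label{eq:factorizations}
L^2(\tM)\cong L^2(\mu)\otimes(\C1\oplus\mathcal H_M)\cong L^2(\Mn,\tr)\otimes(\C1\oplus\mathcal H_X).
\end{equation}
We denote by $F$ the orthogonal projection onto $\mathcal H_X$, and by $\hat F\geq F$ the one onto $\C1\oplus\mathcal H_X$.

Identify $L^2(\Mn,\tr)$ with $\C^n\otimes\C^n$ through $E_{ij}\mapsto n^{-1/2}e_i\otimes e_j$. Then
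$$L^2(\tM)=\C^n\otimes\mathcal K,\qquad\mathcal K=\C^n\otimes(\C1\oplus\mathcal H_X),$$
and left multiplication by $\Mn$ is the standard action on the first factor. The relative commutant $I_n\otimes\M$ therefore acts faithfully on $\mathcal K$. We fix this representation $\M\subseteq\mathcal B(\mathcal K)$, and define $\pi:\Mn\to\mathcal B(\mathcal K)$ by $\pi(Z)=Z\otimes1$. Since the unit of $\Mn$ corresponds to the Bell vector $B_n=n^{-1/2}\sum_ie_i\otimes e_i$, we have
\begin{equation}\label{eq:choi-pi}
n\hat F=\sum_{i,j=1}^nE_{ij}\otimes\pi(E_{ij})=C_\pi.
\end{equation}

Let $a=\min\supp(\mu)$. For $s\geq-a$, define
$$h(s)=\left(\int\frac{d\mu(t)}{t+s}\right)^{-1},\qquad\eta_k(s)=s-\left(1-\frac kn\right)h(s),$$
with the convention $1/\infty=0$. These functions are continuous on $[-a,\infty)$ and smooth on $(-a,\infty)$. We have $h'(s)=h(s)^2\int(t+s)^{-2}d\mu(t)\geq1$, and $h'(s)\to1$ as $s\to\infty$. Hence $\eta_k'(s)\to k/n$, and $\eta_k$ attains its minimum on $[-a,\infty)$.

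The next lemma is a weighted Cauchy--Schwarz estimate, of the kind used to compute norms of free operators in \cite{leh99}.

\begin{lemma}\label{lem:domination}
For all $s\geq-a$, the following inequality holds on $L^2(\tM)$, with $X$ acting on the left:
$$X\geq\frac{h(s)}n\,(k-n\hat F)-\eta_k(s).$$
\end{lemma}

\begin{proof}
By continuity we may assume $s>-a$. For $g\in L^2(\mu)$, Cauchy--Schwarz gives
$$h(s)\left|\int g\,d\mu\right|^2\leq\int(t+s)|g(t)|^2d\mu(t).$$
By the first identification in \eqref{eq:factorizations}, this means that $X+s\geq h(s)(1-F)$. Thus $X\geq h(s)(1-\hat F)-s$, which is the claim.
\end{proof}

\subsection{Maps associated to measures and the reduction map}
To choose $s$ we use the expansion of a resolvent in reduced words, as in the work of Haagerup \cite{haa97} and Lehner \cite{leh01}. Put $T=n/k$. For $s>-a$ and $q\in\Gr_k$, consider the centered self-adjoint elements
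$$u_s=h(s)(X+s)^{-1}-1,\qquad v_q=Tq-1.$$
They satisfy
\begin{equation}\label{eq:norms}
\|u_s\|_2^2=h'(s)-1,\qquad\|v_q\|_2^2=T-1,\qquad1-\|u_s\|_2^2\|v_q\|_2^2=T\eta_k'(s).
\end{equation}
When $\eta_k'(s)>0$, the orthogonal series of all alternating words
$$\Sigma_{s,q}=1+u_s+v_q+u_sv_q+v_qu_s+u_sv_qu_s+\cdots$$
therefore converges in $L^2(\tM)$.

\begin{lemma}\label{lem:series}
If $\eta_k'(s)>0$, then $q\Sigma_{s,q}=\Sigma_{s,q}$ and $(H_q+\eta_k(s))\Sigma_{s,q}=h(s)q$. If also $\eta_k'(s')>0$ and $q'\in\Gr_k$, then
\begin{equation}\label{eq:two-point}
\langle\Sigma_{s,q},\Sigma_{s',q'}\rangle=\frac{(1+\alpha)(1+\beta)}{1-\alpha\beta},\qquad\alpha=\varphi(u_su_{s'}),\quad\beta=\varphi(v_qv_{q'}).
\end{equation}
\end{lemma}

\begin{proof}
We drop the subscripts. Let $\Sigma'$ be the sum of the terms not starting with $v$, and $\Sigma''$ the sum of those not starting with $u$, both including the term $1$. Then
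$$\Sigma=\Sigma'+\Sigma''-1=(1+v)\Sigma'=(1+u)\Sigma''.$$
So $\Sigma=Tq\Sigma'$, which gives $q\Sigma=\Sigma$. Moreover $(X+s)\Sigma=h(s)\Sigma''=h(s)(1+\Sigma-\Sigma')$. Multiplying on the left by $q$ yields
$$(H_q+s)\Sigma=h(s)\left(q+(1-1/T)\Sigma\right),$$
which is the second claim. For \eqref{eq:two-point}, pairing words of the same type gives $1+(\alpha+\beta+2\alpha\beta)\sum_{j\geq0}(\alpha\beta)^j$.
\end{proof}

The following formula for the edge is a known consequence of subordination for convolution powers \cite{bbe}. We include a direct proof.

\begin{lemma}\label{lem:edge}
We have $\frac kn\min\supp(\mu^{\boxplus n/k})=-\min_{s\geq-a}\eta_k(s)$.
\end{lemma}

\begin{proof}
The left-hand side is the bottom of the spectrum of $H_q$. Since $R_k$ is $k$-positive, \eqref{eq:choi-pi} gives $q(k-n\hat F)q\geq0$. Lemma \ref{lem:domination} then shows that $H_q\geq-\eta_k(s)q$ for all $s$, which proves one inequality.

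Translating $\mu$ changes both sides by the same amount. It thus remains to rule out that $H_q\geq0$ while $\delta:=\min\eta_k>0$. Suppose this holds, and let $(s_1,\infty)$ be the largest half-line in $(-a,\infty)$ on which $\eta_k'>0$. For $s>s_1$, Lemma \ref{lem:series} shows that $\Sigma_{s,q}$ belongs to $\tM$ and has operator norm at most $h(s)/\delta$. Its conditional expectation onto $L^\infty(\mu)$ is $1+u_s=h(s)(X+s)^{-1}$, so $s+a\geq\delta$. It follows that $s_1>-a$, and hence $\eta_k'(s_1)=0$. But \eqref{eq:norms} and \eqref{eq:two-point} give $\|\Sigma_{s,q}\|_2^2=h'(s)/\eta_k'(s)$. This tends to infinity as $s\downarrow s_1$, contradicting the norm bound.
\end{proof}

We can now prove our first main result. The equivalence of its first two conditions is \cite[Theorem 3.2]{chn}. The implication from (2) to (3), for $k=1$ and freely infinitely divisible $\mu$, is \cite[Theorem 1.1]{lee}.

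\begin{theorem}\label{thm:decomposition}
For a compactly supported probability measure $\mu$ and $1\leq k\leq n$, the following are equivalent:
\begin{enumerate}
\item $\supp(\mu^{\boxplus n/k})\subseteq[0,\infty)$.
\item The map $\Phi_\mu$ is $k$-positive.
\item $[\Phi_\mu\otimes\id_m](\rho)\geq0$ for all $m$ and all $\rho\in\RED^{(k)}_{n,m}$.
\item $\Phi_\mu=c\,\pi\circ R_k+\Theta$ for some $c\geq0$ and some completely positive $\Theta:\Mn\to\mathcal B(\mathcal K)$.
\end{enumerate}
In (4), one can take $c=h(s)/n$ for any $s\geq-a$ with $\eta_k(s)\leq0$.
\end{theorem}

\begin{proof}
Assume (1). Lemma \ref{lem:edge} provides $s\geq-a$ with $\eta_k(s)\leq0$. Put $c=h(s)/n$. By \eqref{eq:choi-pi}, the Choi matrix of $\Phi_\mu-c\,\pi\circ R_k$ is $X-c(k-n\hat F)$, which is positive by Lemma \ref{lem:domination}. This proves (4).

Condition (4) implies (3) because $\pi$ and $\Theta$ are completely positive. Condition (3) implies (2) because $\RED^{(k)}_{n,k}=\mathcal D_{nk}$. Finally, (2) gives $H_q\geq0$, which is (1).
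\end{proof}

\begin{corollary}
A positive map $\Phi_\mu$ is decomposable in $\mathcal B(\mathcal K)$. For every $m$, it detects no PPT state in $\mathcal D_{nm}$.
\end{corollary}

\subsection{Examples}

\subsubsection{Semicircular measures}\label{subsub:semicircle}
Let $\mu$ be semicircular with mean $b$ and variance $\sigma^2>0$. Then $s+b=h+\sigma^2/h$, where $h=h(s)$ ranges over $[\sigma,\infty)$. Hence $\eta_k=kh/n+\sigma^2/h-b$, which has minimum $2\sigma\sqrt{k/n}-b$, attained at $h=\sigma\sqrt{n/k}$. For $b\geq2\sigma\sqrt{k/n}$, the map
$$\Phi_\mu-\frac{\sigma}{\sqrt{nk}}\,\pi\circ R_k$$
is therefore completely positive.

\subsubsection{Two-point measures}
For $t\in\mathbb R$ and $\varepsilon\in(0,1)$, let $\mu_{t,\varepsilon}=(1-\varepsilon)\delta_t+\varepsilon\delta_{t-n}$. These measures are not freely infinitely divisible. The next statement is a version, for general $k$, of the limit considered in \cite[Theorem 3.8]{chn}.

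\begin{proposition}\label{prop:two-point}
Let $k<n$ and $t>k$. For small $\varepsilon$, the map $\Phi_{\mu_{t,\varepsilon}}$ is $k$-positive. Its compression to a suitable $n$-dimensional subspace of $\mathcal K$ is
$$Z\mapsto(t-n\varepsilon)\Tr(Z)I_n-(1-2\varepsilon)Z.$$
\end{proposition}

\begin{proof}
Take $s=n-k$, which exceeds $-a=n-t$. As $\varepsilon\to0$ we have $h(s)\to t+n-k$, so $\eta_k(s)\to-(n-k)(t-k)/n<0$. Lemma \ref{lem:edge} and Theorem \ref{thm:decomposition} give the first claim.

Let $g$ be a real centered unit vector in the two-dimensional space $L^2(\mu_{t,\varepsilon})$. We have $\varphi(X)=t-n\varepsilon$. Multiplication by $X$ on this space has trace $2t-n$, so $\varphi(gXg)=t-n+n\varepsilon$. For centered $y,y'\in\Mn$, freeness gives
$$\langle yg,Xy'g\rangle=\varphi(X)\tr(y^*y'),\qquad\langle g,Xy'g\rangle=0.$$
The compression of $X$ to $L^2(\Mn,\tr)\otimes g$ is thus $(t-n\varepsilon)I-n(1-2\varepsilon)B_nB_n^*$. This is the Choi matrix of the compression of $\Phi_{\mu_{t,\varepsilon}}$ to $\C^n\otimes g\subseteq\mathcal K$.
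\end{proof}

\subsection{Quantum states missed by all free maps}
Following \cite{chn}, let $K^{free}_{n,k,m}$ be the set of $\rho\in\mathcal D_{nm}$ such that $[\Phi_\mu\otimes\id_m](\rho)\geq0$ for every compactly supported $\mu$ with $\supp(\mu^{\boxplus n/k})\subseteq[0,\infty)$.

\begin{theorem}\label{thm:free-states}
For all $1\leq k\leq n$ and all $m$, we have $K^{free}_{n,k,m}=\RED^{(k)}_{n,m}$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:decomposition} gives $\RED^{(k)}_{n,m}\subseteq K^{free}_{n,k,m}$. Let $\rho$ be a state outside $\RED^{(k)}_{n,m}$. Then $k<n$, and $[R_t\otimes\id_m](\rho)$ fails to be positive for some $t>k$. The compressions in Proposition \ref{prop:two-point} converge to $R_t$ as $\varepsilon\to0$. So for small $\varepsilon$, the $k$-positive map $\Phi_{\mu_{t,\varepsilon}}$ detects $\rho$.
\end{proof}

The remaining parts of \cite[Question 3.10]{chn} now become questions of linear algebra.

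\begin{proposition}\label{prop:classification}
The set $K^{free}_{n,k,m}$ always contains a state of Schmidt number $\min(n-1,m)$. It equals $\SEP^{(k)}_{n,m}$ if and only if $k\geq\min(n,m)$, or $k=1$, $n=2$ and $m\leq3$.
\end{proposition}

\begin{proof}
We omit trace normalizations. Enlarging the local spaces affects neither the Schmidt number nor the $k$-reduction criterion.

Let $r=\min(n-1,m)$ and $\rho=B_rB_r^*+(1-1/r)E_{nn}\otimes I_r$ on $\C^n\otimes\C^r$. Then $\Tr_n\rho=I_r$ and $\|\rho\|=1$, so $\rho$ satisfies every $k$-reduction criterion. A local projection turns $\rho$ into $B_rB_r^*$, so its Schmidt number is $r$.

If $k\geq\min(n,m)$, both sets equal $\mathcal D_{nm}$. Assume from now on that $k<\min(n,m)$. If $k=1$ and $n\geq3$, the state above shows that the sets differ. If $k=1$ and $n=2$, then $R_1$ is a unitary conjugate of $\top$, so $\RED^{(1)}_{2,m}$ is the set of PPT states. This equals the set of separable states exactly when $m\leq3$ \cite{hhh,hor}.

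For $k\geq2$ it suffices to give an example on $\C^r\otimes\C^r$ with $r=k+1$. Let $\sigma_c=rB_rB_r^*+cI$ with $c>0$. We have
$$\langle B_r,[R_k\otimes\id_r](\sigma_c)B_r\rangle=c(kr-1)-1,$$
so $\sigma_c$ has Schmidt number $k+1$ for $c<c_0:=1/(kr-1)$. Choose positive numbers $p_1,\ldots,p_r$, not all equal, with sum $r$. Conjugating $\sigma_c$ by $\operatorname{diag}(\sqrt{p_i})\otimes I_r$ preserves the Schmidt number and gives
$$\rho_c=\xi\xi^*+c\operatorname{diag}(p_i)\otimes I_r,\qquad\xi=\sum_i\sqrt{p_i}\,e_i\otimes e_i.$$
Now $[R_k\otimes\id_r](\rho_c)=\Lambda-\xi\xi^*$, where $\Lambda$ is diagonal with entries $k(p_j+rc)-cp_i>0$. This matrix is positive if and only if
$$\langle\xi,\Lambda^{-1}\xi\rangle=\sum_{i=1}^r\frac{p_i}{(k-c)p_i+krc}\leq1.$$
At $c=c_0$ the sum would equal $1$ if all $p_i$ were $1$. Since $k>c_0$, the summand is strictly concave in $p_i$, so the sum is smaller than $1$. This remains true for $c$ slightly below $c_0$, which gives the example.
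\end{proof}

\section{Free maps at the threshold}
\label{sec:threshold}

The maps $\pi$ and $\Theta$ above take values in $\mathcal B(\mathcal K)$. We now ask what can be subtracted from $\Phi_\mu$ without leaving $\M$.

If $\mu$ is not a point mass, then $h$ is strictly concave. Indeed, with $m_j=\int(t+s)^{-j}d\mu(t)$, we have $h''=2(m_2^2-m_1m_3)/m_1^3<0$.

\begin{definition}\label{def:regular}
Let $1\leq k<n$. A compactly supported probability measure $\mu$ is \emph{$(n,k)$-regular} if it has no atoms and
$$\lim_{s\downarrow-a}h'(s)>\frac n{n-k}.$$
It is \emph{$(n,k)$-critical} if $\min\supp(\mu^{\boxplus n/k})=0$.
\end{definition}

\begin{remark}\label{rem:regular}
Regularity is invariant under translation, and each measure has exactly one critical translate. A measure without atoms such that $\int(t-a)^{-2}d\mu(t)=\infty$ is regular for all $k<n$, because $h'(s)\to\infty$ as $s\downarrow-a$. If $h(-a)>0$, this follows from $h'=h^2m_2$. If $h(-a)=0$, it follows from the mean value theorem and $(s+a)/h(s)\to\mu(\{a\})=0$. This covers the semicircular and uniform laws, the Marchenko--Pastur laws of parameter at least $1$, and their reflections.
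\end{remark}

\begin{theorem}\label{thm:optimal}
Let $k(n-k)\geq4$ and let $\mu$ be $(n,k)$-regular and $(n,k)$-critical. If $\Theta:\Mn\to\M$ is completely positive and $\Phi_\mu-\Theta$ is $k$-positive, then $\Theta=0$.
\end{theorem}

In the terminology of Lewenstein, Kraus, Cirac and Horodecki \cite{lkch}, the map $\Phi_\mu$ is \emph{optimal}. Their criterion for optimality is that the product vectors on which a witness vanishes span the whole space. Here the operators $H_q$ have no kernel, so we work with densities concentrating at the bottom of their spectra, averaged over $q$. These define a module of infinite dimension over $\tM$. A non-zero $\Theta$ would force this module to be generated by a single vector.

The hypotheses of Theorem \ref{thm:optimal} are in force in the next two subsections. The letters $c,C$ denote positive constants depending only on $\mu,n,k$.

\subsection{Densities at the spectral edge}
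Write $\eta=\eta_k$. By regularity, this strictly convex function has its minimum at some $s_0>-a$. By criticality and Lemma \ref{lem:edge},
$$\eta(s_0)=\eta'(s_0)=0,\qquad\eta(s)>0\ \text{ and }\ \eta'(s)>0\quad\text{for }s>s_0.$$
For $s>s_0$, define positive elements of $q\tM q$ by
$$G_q(s)=q(H_q+\eta(s))^{-1},\qquad w_s(q)=-\frac{d}{ds}G_q(s)=\eta'(s)G_q(s)^2.$$
Lemma \ref{lem:series} gives $G_q(s)=\Sigma_{s,q}/h(s)$. Therefore
\begin{equation}\label{eq:mass}
\varphi(G_q(s))=\frac1{h(s)},\qquad\varphi(w_s(q))=\frac{h'(s)}{h(s)^2}\xrightarrow[s\downarrow s_0]{}\kappa:=\frac{h'(s_0)}{h(s_0)^2}\in(0,\infty).
\end{equation}
We equip $\Gr_k$ with the Hilbert--Schmidt distance $|q-q'|$ and the invariant probability measure $dq$.

\begin{lemma}\label{lem:kernel}
For $s\in(s_0,s_0+1]$ and $q\neq q'$, we have $0\leq\varphi(w_s(q)w_s(q'))\leq C|q-q'|^{-6}$.
\end{lemma}

\begin{proof}
The lower bound holds because both factors are positive. By \eqref{eq:two-point},
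$$\varphi(w_s(q)w_s(q'))=\left.\partial_s\partial_{s'}\,\frac{(1+\alpha(s,s'))(1+\beta)}{h(s)h(s')(1-\alpha(s,s')\beta)}\right|_{s'=s},$$
where $\alpha(s,s')=\varphi(u_su_{s'})$ and
$$\beta=T^2\tr(qq')-1=T-1-\frac{T^2}{2n}|q-q'|^2.$$
Since $s_0>-a$, the functions $\alpha$ and $1/(h(s)h(s'))$ are smooth near $[s_0,s_0+1]^2$. The derivative is therefore at most $C(1-\alpha(s,s)\beta)^{-3}$. On our interval, $\alpha(s,s)=\|u_s\|_2^2\geq c$, and $\alpha(s,s)(T-1)\leq1$ by \eqref{eq:norms}. Hence $1-\alpha(s,s)\beta\geq c|q-q'|^2$.
\end{proof}

The compact homogeneous manifold $\Gr_k$ has real dimension $D=2k(n-k)\geq8$. Its balls of radius $\theta\leq1$ have measure between $c\theta^D$ and $C\theta^D$. Since $D>6$, summing over dyadic shells gives, for all $\theta>0$,
\begin{equation}\label{eq:shells}
\int_{|q'-q|\leq\theta}|q-q'|^{-6}dq'\leq C\theta^{D-6}.
\end{equation}
By Lemma \ref{lem:kernel} and the Schur test, the operators
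$$W_s:L^2(\Gr_k)\to L^2(\tM),\qquad W_s(f)=\int f(q)w_s(q)\,dq,$$
are uniformly bounded for $s\in(s_0,s_0+1]$. Fix a sequence $s_j\downarrow s_0$ along which they converge in the weak operator topology, and call the limit $W$. Then $W$ preserves positivity, and $\varphi(W(f))=\kappa\int f\,dq$.

\begin{lemma}\label{lem:rank}
If $S\subseteq\Gr_k$ is a ball of radius $\theta\leq1$, the support projection of $W(1_S)$ has trace at least $c\theta^6$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:kernel} and \eqref{eq:shells} give $\|W(1_S)\|_2^2\leq C\theta^{2D-6}$, while $\varphi(W(1_S))\geq c\theta^D$. By Cauchy--Schwarz, the trace of the support is at least $\varphi(W(1_S))^2/\|W(1_S)\|_2^2$.
\end{proof}

We regard an element $\Xi=\sum_lb_l\otimes f_l$ of the algebraic tensor product of $\tM$ and $L^\infty(\Gr_k)$ as a function $\Gr_k\to\tM$, and put
\begin{equation}\label{eq:module-norm}
\|\Xi\|_{\mathcal G}^2=\lim_{j\to\infty}\int\|\Xi(q)w_{s_j}(q)^{1/2}\|_2^2\,dq=\sum_{l,l'}\varphi\left(b_l^*b_{l'}W(\bar f_lf_{l'})\right).
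\end{equation}
This seminorm satisfies $\|\Xi\|_{\mathcal G}^2\leq\kappa\sup_q\|\Xi(q)\|^2$. Let $\mathcal G$ be the Hilbert space obtained by separation and completion. Left multiplication by $\tM$ and multiplication by $L^\infty(\Gr_k)$ define commuting $*$-representations on $\mathcal G$. The first one is normal, by the last expression in \eqref{eq:module-norm}. We set
$$\psi=1\otimes1,\qquad\mathcal V=\overline{\tM\psi}\subseteq\mathcal G.$$

We use the following standard facts on Hilbert modules over a tracial von Neumann algebra \cite[Chapter 8]{apo}. If $\langle\xi,b\xi\rangle=\varphi(bw)$ for all $b\in\tM$, with $w\geq0$ of support $e$, then $\overline{\tM\xi}$ is isomorphic to $L^2(\tM)e$. This module has dimension $\varphi(e)$. The commutant of $\tM$ on it is anti-isomorphic to $e\tM e$, and so carries a faithful finite trace. Dimension is monotone, and additive on orthogonal sums. In particular, $\dim\mathcal V\leq1$.

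\begin{lemma}\label{lem:no-separation}
The continuous functions $f$ on $\Gr_k$ with $f\mathcal V\subseteq\mathcal V$ do not separate the points of $\Gr_k$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $\mathcal V$, and let $M$ be multiplication by such a function. The operator $L=M\Pi=\Pi M\Pi$ commutes with $\tM$. As $M$ is normal,
$$L^*L-LL^*=\Pi M(1-\Pi)M^*\Pi\geq0.$$
The faithful finite trace of the commutant on $\mathcal V$ vanishes on the left-hand side. So $(1-\Pi)M^*\Pi=0$, that is, $\bar f\mathcal V\subseteq\mathcal V$. The functions in question thus form a unital $C^*$-algebra.

Suppose they separate points. By Stone--Weierstrass, $f\psi\in\mathcal V$ for every continuous $f$. Since $\|f\psi\|_{\mathcal G}^2=\kappa\int|f|^2dq$, we get $1_S\psi\in\mathcal V$ for every Borel set $S$. Choose at least $c\theta^{-D}$ disjoint balls $S$ of radius $\theta$. The submodules $\overline{\tM1_S\psi}$ of $\mathcal V$ are mutually orthogonal, and each has dimension at least $c\theta^6$ by Lemma \ref{lem:rank}. Hence $1\geq c\theta^{6-D}$, which is false for small $\theta$.
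\end{proof}

\subsection{Optimality}
We return to the projection $F$, and use that it commutes with right multiplication by the generators up to finite rank. Such projections come from the Fredholm modules of trees \cite{jva}. Related tools were used to exclude zero divisors by Linnell \cite{lin} and by Mai, Speicher and Weber \cite{msw}.

\begin{lemma}\label{lem:commutator}
For $z\in L^2(\tM)$ and $y\in\Mn$,
$$F(zy)=F(z)y,\qquad F(zX)=F(z)X+\varphi(z)X-\varphi(zX)1.$$
\end{lemma}

\begin{proof}
For $z\in\Mn$, both sides of the first identity vanish. For any reduced word $z$ outside $\Mn$, the product $zy$ is a combination of reduced words with the same first letter as $z$, so the identity holds again.

For $z\in L^\infty(\mu)$, the second identity follows from $F(z)=z-\varphi(z)1$. For any reduced word $z$ outside $L^\infty(\mu)$, the product $zX$ is a combination of reduced words with the same first letter as $z$. In that case $F(zX)=F(z)X$ and $\varphi(z)=\varphi(zX)=0$. We conclude by linearity and continuity.
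\end{proof}

\begin{lemma}\label{lem:multipliers}
Let $A\in\tM$ satisfy $qA^*Aq\leq H_q$ for all $q\in\Gr_k$. Then $\zeta_q=\lim_{s\downarrow s_0}AG_q(s)$ exists in $L^2(\tM)$, depends continuously on $q$, and satisfies
$$\zeta_qq=\zeta_q,\qquad\zeta_qH_q=Aq.$$
For every $b\in\tM$, the function $f_b(q)=\varphi(b\zeta_q)$ satisfies $f_b\mathcal V\subseteq\mathcal V$.
\end{lemma}

\begin{proof}
Let $\nu$ be the spectral measure of $H_q$ for the restriction of $\varphi$ to $q\tM q$. It does not depend on $q$. By \eqref{eq:mass} and monotone convergence, $\int t^{-1}d\nu(t)=1/h(s_0)<\infty$, and in particular $\nu(\{0\})=0$. The assumption on $A$ gives
$$\|A(G_q(s)-G_q(s'))\|_2^2\leq\int t\left(\frac1{t+\eta(s)}-\frac1{t+\eta(s')}\right)^2d\nu(t).$$
The integrand is at most $1/t$, so the integral tends to $0$ as $s,s'\downarrow s_0$. The limit $\zeta_q$ therefore exists uniformly in $q$. It is continuous in $q$, and hence bounded in $L^2$. The two identities follow because $G_q(s)q=G_q(s)$ and $G_q(s)H_q\to q$ in $L^2$.

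We claim next that, for each $b\in\tM$, the function
$$\Xi_b(q)=\varphi(b\zeta_q)X-\varphi(b\zeta_qX)1$$
belongs to $\mathcal V$. Put $z=F(bA)\in L^2(\tM)$, which does not depend on $q$. Lemma \ref{lem:commutator} gives $F(b\zeta_q)=F(b\zeta_q)q$ and
$$zq=F(b\zeta_qX)q=F(b\zeta_q)H_q+\Xi_b(q)q.$$
Let $e_N$ be the spectral projection of $zz^*$ for $[0,N]$, so that $e_Nz\in\tM$. Since $w_s(q)^{1/2}=\eta'(s)^{1/2}G_q(s)$ and $\|H_qG_q(s)\|\leq1$, we obtain
$$\|(e_Nz-e_N\Xi_b(q))w_s(q)^{1/2}\|_2^2\leq\eta'(s)\|b\|^2\|\zeta_q\|_2^2.$$
This tends to $0$ uniformly in $q$ as $s\downarrow s_0$. Thus $e_N\Xi_b=(e_Nz)\psi$ in $\mathcal G$. Letting $N\to\infty$ and using normality proves the claim.

Now fix $b$, and let $g_q\in L^2(\mu)$ be the conditional expectation of $b\zeta_q$. By traciality, for integers $i,j\geq0$,
$$X^j\,\Xi_{X^ib}(q)=\int t^iX^j(X-t)\,g_q(t)\,d\mu(t).$$
So the function $q\mapsto\int p(t,X)g_q(t)\,d\mu(t)$ belongs to $\mathcal V$ whenever the polynomial $p(t,t')$ is divisible by $t'-t$. Take
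$$p_N(t,t')=1-\left(1-(t-t')^2/\ell^2\right)^N,$$
where $\ell$ exceeds the diameter of $\supp(\mu)$. As $\mu$ has no atoms, Dini's theorem gives
$$\delta_N:=\sup_{t'\in\supp(\mu)}\|1-p_N(\cdot,t')\|_{L^2(\mu)}\longrightarrow0.$$
Since $f_b(q)=\int g_q\,d\mu$, we have the operator norm estimate
$$\left\|f_b(q)1-\int p_N(t,X)g_q(t)\,d\mu(t)\right\|\leq\delta_N\|b\|\|\zeta_q\|_2.$$
It follows that $f_b\psi\in\mathcal V$. Multiplication by $f_b$ is bounded and commutes with $\tM$, so $f_b\mathcal V\subseteq\mathcal V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
Let $A=C_\Theta^{1/2}\in\tM$. By Proposition \ref{prop:choi}, it satisfies the assumption of Lemma \ref{lem:multipliers}. Let $\zeta_q$ be as in that lemma.

For a unitary $U\in\Mn$, let $\gamma_U$ be the trace-preserving automorphism of the free product that fixes $X$ and sends $y\in\Mn$ to $UyU^*$. Then $\gamma_U^{-1}(A)$ also satisfies the assumption of Lemma \ref{lem:multipliers}, with associated family $\gamma_U^{-1}(\zeta_{UqU^*})$. The module $\mathcal V$ does not depend on $A$. So all the continuous functions $q\mapsto\varphi(b\zeta_{UqU^*})$ preserve $\mathcal V$. By Lemma \ref{lem:no-separation}, there are $q\neq q'$ in $\Gr_k$ such that
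\begin{equation}\label{eq:collision}
\zeta_{UqU^*}=\zeta_{Uq'U^*}\qquad\text{for all unitaries }U\in\Mn.
\end{equation}

If $U$ commutes with $q$, then \eqref{eq:collision} shows that the right support of $\zeta_q$ lies below both $q$ and $Uq'U^*$. It therefore lies below $U(q\wedge q')U^*$. The infimum of these projections is a proper subprojection of $q$ in $\Mn$, invariant under all unitaries commuting with $q$, so it is zero. Hence $\zeta_q=0$ and $Aq=0$. Property \eqref{eq:collision} also holds for every simultaneous unitary conjugate of the pair $(q,q')$. Thus $Aq=0$ for all $q\in\Gr_k$, and $A=0$.
\end{proof}

\subsection{Indecomposability}

\begin{theorem}\label{thm:indecomposable}
Let $n\geq5$ and let $\mu$ be $(n,1)$-regular and $(n,1)$-critical. Then the positive map $\Phi_\mu$ is not decomposable in $\M$.
\end{theorem}

\begin{proof}
Suppose that $\Phi_\mu=\Theta_1+\Theta_2\circ\top$ with $\Theta_1,\Theta_2$ completely positive maps into $\M$. Theorem \ref{thm:optimal} gives $\Theta_1=0$, so $X^\Gamma\geq0$. Positivity of the upper left $2\times2$ block of $X^\Gamma$ yields
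\begin{equation}\label{eq:block}
X_{21}X_{12}\leq\|X\|X_{11}.
\end{equation}

By \cite[Theorem 14.18]{nsp}, the free cumulant of $(X_{i_1j_1},\ldots,X_{i_rj_r})$ in $(\M,\tau)$ vanishes unless $j_1=i_2,\ldots,j_r=i_1$. In that case it is $n^{1-r}$ times the $r$-th free cumulant of $\mu$. In the moment-cumulant expansion of $\tau(X_{21}X_{12}X_{11}^j)$, the first two factors must therefore form a block by themselves. Writing $\sigma^2>0$ for the variance of $\mu$, we obtain
$$\tau(X_{21}X_{12}\,g(X_{11}))=\frac{\sigma^2}n\tau(g(X_{11}))$$
for polynomials $g$, and hence for continuous $g$. Testing \eqref{eq:block} against all $g\geq0$ gives $X_{11}\geq\sigma^2/(n\|X\|)$. This contradicts criticality.
\end{proof}

Our proof uses the absence of atoms in Lemma \ref{lem:multipliers} and the inequality $2k(n-k)>6$ in \eqref{eq:shells}. We do not know whether either assumption can be removed. In particular, we leave the following case open.

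\begin{question}
For $n=2,3,4$, is the map attached to an $(n,1)$-critical semicircular measure decomposable in $\M$?
\end{question}

\section{Random maps in finite dimension}
\label{sec:random}

\subsection{Unitarily invariant Choi matrices}
We use the model of \cite[Section 4.2]{chn}. Let $C_d=U_dX_dU_d^*\in\Mn\otimes\M_d(\C)$, where $U_d$ is a Haar unitary and $X_d$ is real diagonal. We assume that the eigenvalue distribution of $X_d$ converges to $\mu$, and that its extreme eigenvalues converge to the extreme points of $\supp(\mu)$. By conditioning, $X_d$ may also be random and independent of $U_d$, with almost sure convergence. Let $\Phi_d^\varepsilon:\Mn\to\M_d(\C)$ be the map with Choi matrix $C_d+\varepsilon I_{nd}$.

\begin{theorem}\label{thm:random}
Let $k(n-k)\geq4$, let $\mu$ be $(n,k)$-regular and $(n,k)$-critical, and let $\delta>0$. There is $\varepsilon_0=\varepsilon_0(\mu,n,k,\delta)>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$, the following hold almost surely for all large $d$:
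\begin{enumerate}
\item The map $\Phi_d^\varepsilon$ is $k$-positive.
\item If $\Theta:\Mn\to\M_d(\C)$ is completely positive and $\Phi_d^\varepsilon-\Theta$ is $k$-positive, then $\frac1{nd}\Tr C_\Theta<\delta$.
\item If $k=1$, the map $\Phi_d^\varepsilon$ is indecomposable and detects a PPT state on $\C^n\otimes\C^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \cite[Theorem 4.2]{chn}, the random map is almost surely eventually $k$-positive whenever the free convolution power of order $n/k$ of the limiting measure is supported in $(0,\infty)$. Here this support begins at $n\varepsilon/k$, which proves (1).

For $\varepsilon\geq0$, consider the following two properties:
\begin{itemize}
\item[(a)] There is $P\geq0$ in $\tM$ with $\varphi(P)\geq\delta$ and $q(X+\varepsilon-P)q\geq0$ for all $q\in\Gr_k$.
\item[(b)] We have $k=1$, and $X+\varepsilon=P+Q^\Gamma$ for some $P,Q\geq0$ in $\tM$.
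\end{itemize}
In both cases, the diagonal blocks of the positive operators involved are dominated by those of $X+\varepsilon$. Their norms are therefore at most $n(\|X\|+\varepsilon)$. By weak-$*$ compactness, each property holds on a closed set of values of $\varepsilon$. Both fail at $\varepsilon=0$, by Theorems \ref{thm:optimal} and \ref{thm:indecomposable}. So both fail on some interval $[0,\varepsilon_0)$.

The matrices $C_d$ are almost surely asymptotically free from $\Mn\otimes I_d$ \cite[Section 4.3]{hpe}. Fix an outcome for which this holds and $\sup_d\|C_d\|<\infty$. The blocks of $C_d$ then converge in joint distribution to $(X_{ij})$.

Suppose that (2) fails, or that $k=1$ and $\Phi_d^\varepsilon$ is decomposable, for infinitely many $d$. We get matrices $P_d$, or pairs $P_d,Q_d$, satisfying the analogue of (a) or (b) for $C_d$. They are uniformly bounded, by the same estimate as above. Pass to a tracial ultraproduct of the algebras $\M_d(\C)$ along these values of $d$. There the blocks of $(C_d)$ generate a trace-preserving copy of $\M$. The conditional expectation onto this copy, applied blockwise, preserves positivity and the trace. It also commutes with $\Gamma$ and with multiplication by $\Mn$. It therefore produces (a) or (b), a contradiction.

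Finally, if $\Phi_d^\varepsilon$ is indecomposable, its Choi matrix lies outside the closed convex cone $\{P+Q^\Gamma:P,Q\geq0\}$. Separation gives a PPT state $\sigma$ with $\Tr((C_d+\varepsilon)\sigma)<0$. The full transpose $\sigma^\top$ is also PPT, and
$$\langle B_d,[\Phi_d^\varepsilon\otimes\id_d](\sigma^\top)B_d\rangle=\frac1d\Tr((C_d+\varepsilon)\sigma)<0.$$
This completes the proof of (3).
\end{proof}

\subsection{GUE maps}
By Section \ref{subsub:semicircle} and Remark \ref{rem:regular}, the semicircular measure of mean $2/\sqrt n$ and variance $1$ is $(n,1)$-critical and $(n,1)$-regular. Theorem \ref{thm:random} thus applies to the Gaussian maps of \cite[Theorem 5.4]{chn}.

\begin{corollary}
For every $n\geq5$ there is $\varepsilon_n>0$ with the following property. Let $0<\varepsilon<\varepsilon_n$, and let $Y_d$ be a GUE matrix of size $nd$, normalized to have limiting spectrum $[-2,2]$. Almost surely for all large $d$, the map with Choi matrix
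$$\frac{2+\varepsilon}{\sqrt n}I_{nd}+Y_d$$
is positive and indecomposable, and it detects a PPT entangled state on $\C^n\otimes\C^d$.
\end{corollary}

For $n\geq17$ and small $\varepsilon$, the detected state can be taken to be a normalized shifted GUE matrix \cite{chn}. For $5\leq n\leq16$, our argument gives only the existence of a detected PPT state.

\begin{thebibliography}{99}

\bibitem{apo} C. Anantharaman and S. Popa, \emph{An introduction to $\mathrm{II}_1$ factors}, lecture notes.

\bibitem{bbe} S. T. Belinschi and H. Bercovici, \emph{Atoms and regularity for measures in a partially defined free convolution semigroup}, Math. Z. 248 (2004), 665--674.

\bibitem{cag} N. J. Cerf, C. Adami and R. M. Gingrich, \emph{Reduction criterion for separability}, Phys. Rev. A 60 (1999), 898--909.

\bibitem{cho} M.-D. Choi, \emph{Completely positive linear maps on complex matrices}, Linear Algebra Appl. 10 (1975), 285--290.

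\bibitem{chn} B. Collins, P. Hayden and I. Nechita, \emph{Random and free positive maps with applications to entanglement detection}, Int. Math. Res. Not. IMRN 2017, no. 3, 869--894. Statement numbers refer to the arXiv version of May 2015.

\bibitem{haa85} U. Haagerup, \emph{Injectivity and decomposition of completely bounded maps}, Lecture Notes in Math. 1132, Springer, 1985, 170--222.

\bibitem{haa97} U. Haagerup, \emph{On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables}, Fields Inst. Commun. 12 (1997), 127--148.

\bibitem{hpe} F. Hiai and D. Petz, \emph{The semicircle law, free random variables and entropy}, Amer. Math. Soc., 2000.

\bibitem{hho} M. Horodecki and P. Horodecki, \emph{Reduction criterion of separability and limits for a class of distillation protocols}, Phys. Rev. A 59 (1999), 4206--4216.

\bibitem{hhh} M. Horodecki, P. Horodecki and R. Horodecki, \emph{Separability of mixed states: necessary and sufficient conditions}, Phys. Lett. A 223 (1996), 1--8.

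\bibitem{hor} P. Horodecki, \emph{Separability criterion and inseparable mixed states with positive partial transposition}, Phys. Lett. A 232 (1997), 333--339.

\bibitem{jva} P. Julg and A. Valette, \emph{$K$-theoretic amenability for $SL_2(\mathbb Q_p)$, and the action on the associated tree}, J. Funct. Anal. 58 (1984), 194--215.

\bibitem{lee} C.-Y. Lee, \emph{A reduction bound for entanglement detection by positive free maps}, arXiv:2610.34338 (2026).

\bibitem{leh99} F. Lehner, \emph{Computing norms of free operators with matrix coefficients}, Amer. J. Math. 121 (1999), 453--486.

\bibitem{leh01} F. Lehner, \emph{On the computation of spectra in free probability}, J. Funct. Anal. 183 (2001), 451--471.

\bibitem{lkch} M. Lewenstein, B. Kraus, J. I. Cirac and P. Horodecki, \emph{Optimization of entanglement witnesses}, Phys. Rev. A 62 (2000), 052310.

\bibitem{lin} P. A. Linnell, \emph{Division rings and group von Neumann algebras}, Forum Math. 5 (1993), 561--576.

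\bibitem{msw} T. Mai, R. Speicher and M. Weber, \emph{Absence of algebraic relations and of zero divisors under the assumption of full non-microstates free entropy dimension}, Adv. Math. 304 (2017), 1080--1107.

\bibitem{nec} I. Nechita, \emph{On the separability of unitarily invariant random quantum states -- the unbalanced regime}, arXiv:1802.00067 (2018).

\bibitem{nsp} A. Nica and R. Speicher, \emph{Lectures on the combinatorics of free probability}, Cambridge University Press, 2006.

\bibitem{tho} B. M. Terhal and P. Horodecki, \emph{Schmidt number for density matrices}, Phys. Rev. A 61 (2000), 040301.

\bibitem{vdn} D. V. Voiculescu, K. J. Dykema and A. Nica, \emph{Free random variables}, Amer. Math. Soc., 1992.

\end{thebibliography}

\end{document}
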